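# Online Diverse Learning to Rank for a Population of Users: The Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The diverse cascade model describes a user who scans a list from the top, is attracted by each item according to the new topics that it covers, and leaves after the first click. Existing guarantees in this model are for one user with fixed preferences. In this paper, we study lists that serve many users, or a user whose preferences change unpredictably. We determine the fraction of the optimal number of clicks that an efficient algorithm can guarantee. It is smaller than the $1-1/e$ of submodular maximization, and equals

$$\rho=1-\Big(1-\frac1e\Big)\exp\Big(-\frac{e-2}{e-1}\Big)=0.5838\ldots$$

We give a deterministic $(\rho-\varepsilon)$-approximation algorithm for arbitrary monotone submodular attractions, and prove that the ratio $\rho+\varepsilon$ is NP-hard for the standard topic coverage function. We also attain $\rho$ online. When users from $m$ classes with unknown preferences over $d$ topics arrive in an arbitrary order, and each click is logged with its class, our algorithm learns lists of length $K$ with $n$-step $\rho$-regret $\tilde O(d\sqrt{mKn})$. No efficient learner attains a larger fraction unless NP = RP.

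## 1 Introduction

A ranked list often serves many people at once, as on a front page, in a newsletter, or in the results of an ambiguous query. Differences among users were the original reason for bringing diversity into online learning to rank [20]. A good list must also avoid repeating itself to any single user [23], and must account for users who stop reading once they click [6].

Gupta et al. [11, 12] combined the last two effects in the *diverse cascade model*. For one user with fixed preferences, they analyzed the greedy list and showed how to learn from clicks. Their approximation ratio approaches $1-1/e$ when clicks are rare, and is of order $1/K$ in the worst case. In closing, they suggested that such algorithms can also handle preferences that change over time.

This raises a basic question: what can be guaranteed when the list is chosen before the preferences are known? In classical models of diversity, a population is as easy as one user, because an average of submodular functions is submodular. This argument is unavailable in the diverse cascade model, where the click probability depends on the order of the items. A weak item that is included for one user can take the novelty out of the ideal item of another user.

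We show that this conflict has an unavoidable cost, and we compute the cost exactly. Our contributions are as follows:

- We design `TargetGreedy`, a deterministic algorithm with ratio $\rho-\varepsilon$ for any population. It covers the cascade model, the diverse cascade model, and their hybrid [14].
- We prove that $\rho$ is optimal unless P = NP. Thus a population is strictly harder than one user.
- We show that the cost comes from users who leave. If a user keeps reading after a click with probability at least $1/2$, the optimal ratio is $1-1/e$.
- We design `CascadeTarget`, an efficient algorithm that attains the fraction $\rho$ online from partial-click feedback with class labels.

Section 2 reviews the click models. Section 3 defines the population problem and states its optimal ratio. Section 4 gives the online setting. The algorithms are described in Section 5 and the regret is analyzed in Section 6. Sections 7 and 8 cover related work and open problems. The proofs are in the appendices.

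We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\|z\|_M=\sqrt{z^{\mathsf T}Mz}$. The letter $e$ always denotes Euler's number.

## 2 Background

Let $E=[L]$ be a set of $L\ge2$ items, and let $\Pi_K(E)$ be the set of lists of $K$ distinct items. For a list $A=(a_1,\dots,a_K)$, let $S_k=\{a_1,\dots,a_k\}$.

### 2.1 Cascade Models with Submodular Attractions

A *user* is a monotone submodular function $g:2^E\to[0,\infty)$ with $g(\emptyset)=0$ and $g(\{a\})\le1$ for all $a$. Let $g(a\mid S)=g(S\cup\{a\})-g(S)$. The user examines the items in order. An examined item $a_k$ is clicked with probability $g(a_k\mid S_{k-1})$, called its *attraction*, and a click ends the visit. The probability of passing the first $k$ items and the probability of a click are

$$q_k=\prod_{i=1}^k\big(1-g(a_i\mid S_{i-1})\big),\qquad f(A,g)=1-q_K .$$

An additive $g$ gives the cascade model [6]. The diverse cascade model [11] has $g(S)=\langle c(S),\theta\rangle$. Here $\theta$ is a distribution over $d$ topics, and $c(S)\in[0,1]^d$ is a topic coverage with monotone submodular entries and $c(\emptyset)=0$. We write $\Delta(a\mid S)=c(S\cup\{a\})-c(S)$. The standard choice is the *probabilistic coverage*

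$$c_j(S)=1-\prod_{a\in S}\big(1-\bar w(a,j)\big).\tag{1}$$

The hybrid model [14] adds an additive term to $\langle c(S),\theta\rangle$.

We also apply $f$ to sequences with repeated items. A repeat has attraction zero. Deleting repeats and appending unused items gives a list in $\Pi_K(E)$ that is at least as good for every user.

### 2.2 A Single User

The following consequence of the classical greedy analysis [17] is our point of comparison.

**Proposition 1.** *For one user, the list that repeatedly adds the item with the largest attraction is a $(1-1/e)$-approximation.*

*Proof.* Let $b_1\ge\dots\ge b_K$ be the greedy attractions and $\beta_1\ge\dots\ge\beta_K$ be the sorted attractions in an optimal list. By submodularity, $\beta_1+\dots+\beta_k\le\max_{|S|=k}g(S)$. So by [17], $\sum_{i\le k}b_i\ge(1-1/e)\sum_{i\le k}\beta_i$ for every $k$. Since $-\ln(1-x)$ is convex and increasing, weak majorization gives $\prod_i(1-b_i)\le\prod_i(1-(1-1/e)\beta_i)$. The claim follows because $t\mapsto1-\prod_i(1-t\beta_i)$ is concave on $[0,1]$ and vanishes at zero. ∎

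## 3 Population Cascade Model

### 3.1 Click Model

A *population* consists of users $g_1,\dots,g_m$, given by value oracles, and probabilities $\pi_1,\dots,\pi_m$. All users see the same list, which is clicked with probability

$$F(A)=\sum_{u=1}^m\pi_u f(A,g_u).$$

Putting an extra item at the top of a list can hurt. Suppose that a user likes two topics equally, item $1$ covers both, and item $2$ covers only one. The list $(1)$ is clicked with probability $1$, and the list $(2,1)$ with probability $3/4$. For one user, the greedy order avoids this loss. In a population, users can disagree about which item should come first.

### 3.2 Optimal List

Let $A^*$ maximize $F$ over $\Pi_K(E)$. In the diverse cascade model, $(1-1/e)g(S_K)\le f(A,g)\le g(S_K)$. Therefore, the greedy list for the average user has ratio at least $(1-1/e)^2\approx0.40$. Our two main theorems identify the best possible ratio.

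**Theorem 1.** *For any population, `TargetGreedy` with $T$ iterations runs in time $O(mKLT)$ and returns a list $A$ with*

$$F(A)\ge\rho F(A^*)-\frac{5}{\sqrt T}\min\{2,\,L\,F(A^*)\}.$$

*In particular, $T=\lceil25L^2/\varepsilon^2\rceil$ gives a deterministic $(\rho-\varepsilon)$-approximation.*

*Proof.* See Appendix A.

**Theorem 2.** *For any $\varepsilon>0$, it is NP-hard to distinguish $F(A^*)\ge1-\varepsilon$ from $F(A^*)\le\rho+\varepsilon$. This holds in the diverse cascade model with coverage (1) and $\bar w(a,j)\in\{0,1\}$.*

*Proof.* See Appendix B.

The constant arises as follows. In the hard instances, the optimal list shows each user an ideal item, preceded by almost no distraction. A list that can be found efficiently contains an ideal item for a fraction $1-1/e$ of the users. It also wastes an amount $\delta$ of each user's interest on many weak items. The user passes these items with probability about $e^{-\delta}$, and the ideal item is left with attraction $1-\delta$. The worst choice of $\delta$ gives

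$$\rho=1-\max_{0\le\delta\le1}e^{-\delta}\Big(1-\big(1-\tfrac1e\big)(1-\delta)\Big).$$

### 3.3 Multiple Clicks

Suppose that users in the diverse cascade model leave after each click with a fixed rational probability $v\in(0,1]$. The expected number of clicks is then $f(A,vg)/v$. The limit $v\to0$ is the model of Yue and Guestrin [23].

**Theorem 3.** *For $v\le1/2$, the expected number of clicks of a population can be approximated within $1-1/e-\varepsilon$ in polynomial time, and the ratio $1-1/e+\varepsilon$ is NP-hard. For every $v>1/(e-1)$, some constant ratio below $1-1/e$ is NP-hard.*

*Proof.* See Appendices A and B.

## 4 Population Cascading Bandit

The agent knows the topic coverage $c$. There are $m$ classes of users with unknown preferences $\theta^*_1,\dots,\theta^*_m$. An arbitrary sequence of classes $u_1,\dots,u_n$ is fixed in advance and hidden from the agent. The user at time $t$ is $g^t=\langle c(\cdot),\theta^*_{u_t}\rangle$.

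At time $t$, the agent recommends a list $A_t$. It then observes the click position $C_t\in[K]\cup\{\infty\}$ and the label $u_t$. The label arrives after the list is chosen, as when a shared page is published and its visits are logged. For $\gamma\in(0,1]$, the *$\gamma$-regret* is

$$R^\gamma(n)=\gamma\max_{A\in\Pi_K(E)}\sum_{t=1}^nf(A,g^t)-\mathbb E\sum_{t=1}^nf(A_t,g^t).$$

For $m=1$, this is $\gamma$ times the scaled regret of [11].

We also consider two variants in which $g^1,\dots,g^n$ are arbitrary users. With *revealed users*, the agent gets oracle access to $g^t$ after step $t$. With *anonymous users*, it observes only $C_t$.

## 5 Algorithms `TargetGreedy` and `CascadeTarget`

A small attraction helps a user for whom nothing better is coming, and can hurt a user whose ideal item is yet to come. Its value therefore depends on what the optimal list offers to that user. We summarize this offer by a *target* $\tau=(y,w)\in[0,2]^2$, which is a guess of the sum and the sum of squares of the user's attractions in $A^*$. The targets of all users cannot be enumerated, but they can be learned by gradient ascent.

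### 5.1 Scores

For $p\in[0,1]$ and $r\ge0$, let

$$U(p,r)=\max_{0\le\delta\le r}e^{-\delta}\big(1-p(r-\delta)\big),$$

and let $U(p,r)=1$ for $r<0$. This is the probability of no click in the scenario of Section 3.2, when $r$ units of attraction remain and an ideal item comes with probability $p$. The maximizer is $\delta=(r-\frac{1-p}{p})_+$, with $\delta=0$ if $p=0$. Hence, for $r\ge0$,

$$U(p,r)=1-pr\ \text{ if }\delta=0,\qquad U(p,r)=pe^{-\delta}\ \text{ if }\delta>0.\tag{2}$$

The function $U$ is nonincreasing in both arguments and convex in $r\ge0$, and $\rho=1-U(1-1/e,1)$.

Fix a user $g$, a target $\tau=(y,w)$, and a sequence $A$. Let $\sigma=(y-w/y)_+$, with $\sigma=0$ if $y=0$. Define $p_0=0$ and

$$p_j=\frac{1-\big(1-\frac{1+\sigma}K\big)_+^{\,j}}{1+\sigma}\quad\text{for }j\in[K].$$

At position $k$, set

$$p=p_{K-k},\quad s=g(S_{k-1}),\quad r=y-s,\quad \phi_k(b)=U(p,r)-(1-b)\,U(p,r-b).$$

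The *score* of item $a$ at position $k$ is

$$G_k(a)=q_{k-1}\,\phi_k\big(g(a\mid S_{k-1})\big).\tag{3}$$

It depends on $A$ only through the first $k-1$ items.

Next we define the function that guides the targets. If $r\le0$, let $H_k=0$. Otherwise, let $\delta$ be the maximizer in $U(p,r)$, let $\lambda=1-p-p(r-\delta)\in[0,1-p]$, and define the affine function

$$H_k(y',w')=e^{-\delta}\Big[\lambda(y'-s)+\frac{pr}{y}\,(w'-sy-\delta y')\Big].$$

Let $H=\frac1K\sum_kq_{k-1}H_k$. With $\kappa=\frac12(1-1/e)$, let

$$\Gamma_0(y)=\begin{cases}y-\kappa y^2,&y\le1,\\ 1-\kappa+(y-1)/e,&y>1,\end{cases}\qquad \Gamma(y,w)=\min\{1,\ y,\ \Gamma_0(y)+\kappa w\}.$$

The function

$$J=\rho\,\Gamma-H\tag{4}$$

is concave. The target $\tau$ that defines $H$ is held fixed when we differentiate $J$.

### 5.2 Offline Algorithm

**Algorithm 1: `TargetGreedy`**

1. For each user $u$, set $\ell_u=\min\{2,g_u(E)\}$ and $\tau_u=(0,0)$.
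2. For $i=1,\dots,T$:
   - Build a list $A^i$. At each position $k$, choose the unused item $a$ that maximizes $\sum_u\pi_uG_{u,k}(a)$, where $G_{u,k}$ is the score (3) for $(g_u,\tau_u)$.
   - For each $u$, let $J_u$ be the function (4) for $(g_u,\tau_u,A^i)$. Add $\ell_u/(2\sqrt T)$ times a supergradient of $J_u$ at $\tau_u$ to $\tau_u$, and project onto $[0,\ell_u]^2$.
3. Return the list $A^i$ with the largest $F(A^i)$.

We count oracle calls and real arithmetic operations. The analysis holds for all targets and tolerates additive errors in the scores and gradient steps, so polynomially many bits of precision suffice.

### 5.3 Online Algorithm

`CascadeTarget` keeps one distribution over items for each position. It rewards items by optimistic scores, which it computes on simulated lists.

**Algorithm 2: `CascadeTarget`**, with parameters $\alpha,\eta>0$

Let $x_1,\dots,x_K$ be uniform on $E$. For each class $u$, let $M_u=I_d$ and $B_u=0$. At each time $t$:

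1. Draw $A_t\sim x_1\times\dots\times x_K$ and recommend it. Observe $C_t$ and $u=u_t$. Repeats are handled as in Section 2.1, and feedback on appended items is ignored.
2. Let $\hat\theta$ be the projection of $M_u^{-1}B_u$ onto the simplex in the norm $\|\cdot\|_{M_u}$. Set $\hat g=\langle c(\cdot),\hat\theta\rangle$ and $\epsilon(a\mid S)=\min\{1,\alpha\|\Delta(a\mid S)\|_{M_u^{-1}}\}$.
3. Set $\tau=(0,0)$ and repeat $n$ times:
   - Draw a fresh sequence $A\sim x_1\times\dots\times x_K$. Compute the passing probabilities $\hat q_k$, the scores $G_k$, and the function $J$ for $(\hat g,\tau,A)$.
   - Let $\iota_k=\mathbb 1\{\sum_{j<k}\epsilon(a_j\mid S_{j-1})\le1\}$. For all $k$ and $a$, record $\tilde G_k(a)=G_k(a)+2\iota_k\,\hat q_{k-1}\,\epsilon(a\mid S_{k-1})$.
   - Add $1/\sqrt n$ times a supergradient of $J$ at $\tau$ to $\tau$, and project onto $[0,2]^2$.
4. Let $R_{t,k}(a)$ be the average of the recorded $\tilde G_k(a)$. Multiply $x_k(a)$ by $\exp(\eta R_{t,k}(a))$ and normalize.
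5. For each $k\le\min\{C_t,K\}$, let $z$ be the gain in topic coverage at position $k$ of $A_t$. Add $zz^{\mathsf T}$ to $M_u$ and $z\,\mathbb 1\{C_t=k\}$ to $B_u$.

With revealed users, we set $\hat g=g^t$ and $\epsilon=0$. Each step takes time polynomial in $L$, $d$, and $n$.

## 6 Analysis

Our main online result is the following.

**Theorem 4.** *Let $\alpha=1+\frac12\sqrt{d\ln(1+nK)+2\ln(mn)}$ and $\eta=\sqrt{K\ln L/(21n)}$. Then `CascadeTarget` satisfies*

$$R^\rho(n)\le10\sqrt{Kn\ln L}+10\sqrt n+51\,\alpha\sqrt{mdKn\ln(1+nK)}+8 .$$

*With revealed users, the bound holds without the last two terms.*

*Proof.* See Appendix C.

The bound is $\tilde O(d\sqrt{mKn})$, and it holds however often the class changes. We do not claim that this rate is optimal. The fraction $\rho$ is optimal, as we state next.

**Theorem 5.** *Let $\varepsilon,\nu>0$. Unless NP = RP, no polynomial-time agent has $R^{\rho+\varepsilon}(n)\le\mathrm{poly}(L,d,m)\,n^{1-\nu}$ on all instances, even if it knows $\theta_1^*,\dots,\theta_m^*$.*

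*Proof.* See Appendix B.

Theorem 5 also applies to anonymous users. In that variant, we obtain a smaller constant.

**Proposition 2.** *Let $\rho_0=1-e^{-(1-1/e)}=0.4685\ldots$ With anonymous users, the ranked bandits algorithm [20] with Exp3 at each position has $R^{\rho_0}(n)\le3K\sqrt{nL\ln L}$.*

*Proof.* See Appendix C.

## 7 Related Work

Our work connects online learning to rank with tight approximation of submodular objectives.

Cascading bandits were introduced in [5, 13]. The diverse cascade model is due to Gupta et al. [11, 12]. Li et al. [14] added relevance features and obtained regret that grows as $\sqrt K$, with the approximation ratio of [11]. Variance-aware methods improve the dependence on $K$ in cascading bandits [15, 22]. In these works, the attractions are governed by one fixed parameter vector. To our knowledge, the population problem in the diverse cascade model has not been studied.

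Ranked bandits [20] and online submodular maximization [21] allow arbitrary users and attain $1-1/e$. We borrow their architecture of one learner per position. Their analysis needs the value of a list not to drop when items are placed above it, which fails in our model. Asadpour et al. [2] attain $1-1/e$ for nonnegative combinations of submodular functions of prefixes. Theorem 2 shows that no such guarantee is possible for our objective. General methods for moving offline guarantees online appear in [18, 19], and step 3 of Algorithm 2 is a linearization in the spirit of [19].

Optimizing a potential in place of the objective is a known idea in submodular maximization [9], and our potential is motivated by the Poisson clock analysis of the correlation gap [4]. The new ingredients are the potential $U$, the two-dimensional targets, and the learning of targets across greedy passes.

Our reduction builds on Feige's partition systems [8] and on the label cover formulation of Dudycz et al. [7] and Barman et al. [16], who prove tight ratios above $1-1/e$ for concave coverage. We add topics that a consistent labeling barely touches and an inconsistent labeling covers early. These topics push the ratio below $1-1/e$.

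## 8 Conclusions and Future Work

We determined the optimal approximation ratio of ranking for a population in the diverse cascade model. It is $\rho=0.5838\ldots$, both offline and online with labeled clicks or revealed users. So the guarantee for fixed preferences cannot be carried over to arbitrarily changing preferences.

Two questions remain open. With anonymous users, we only locate the optimal fraction between $\rho_0$ and $\rho$. With multiple clicks and $1/2<v<1$, we only locate it between $\rho$ and the constant $\rho_v$ of Appendix B.

## Appendix A: Proof for Approximation Ratio

We prove four lemmas and then derive Theorem 1. We use the notation of Section 5.1. By the definition of $p_j$,

$$0\le p_{j+1}-p_j\le\frac{1-(1+\sigma)p_j}{K},\qquad p_K\ge P(\sigma):=\frac{1-e^{-(1+\sigma)}}{1+\sigma}.\tag{5}$$

Since $\lambda+p\le1$ and $r\le y$, we have $H_k\le2$ on $[0,2]^2$ and $\nabla H_k\in[-1,1]\times[0,1]$. We take the supergradient of $\Gamma$ to be the gradient of an active term in its minimum, which lies in $[0,1]^2$. So the supergradients of $J$ have norm at most $3$.

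Let $O=(o_1,\dots,o_K)$ be a list, with prefix sets $O_i$. For a user $g$, let $\beta_i=g(o_i\mid O_{i-1})$. If $\sum_i\beta_i>2$, scale all $\beta_i$ by a common factor so that their sum is $2$. The *profile* of $O$ under $g$ is

$$\tau^*=(y^*,w^*)=\Big(\sum_i\beta_i,\ \sum_i\beta_i^2\Big).$$

It satisfies $w^*\le y^*\le\min\{2,g(E)\}$.

**Lemma 1.** $f(O,g)\le\Gamma(\tau^*)$.

*Proof.* If $y^*=2$, then $\Gamma(\tau^*)=1$, because $1/e>\kappa$. Otherwise, $f(O,g)=1-\prod_i(1-\beta_i)\le\min\{1,y^*\}$. It remains to show that

$$\Gamma_0\Big(\sum_i\beta_i\Big)+\kappa\sum_i\beta_i^2-1+\prod_i(1-\beta_i)\ge0\quad\text{on }[0,1]^K.$$

The left side vanishes at zero. The derivative $\Gamma_0'(z)=\max\{1-2\kappa z,1/e\}$ is $2\kappa$-Lipschitz and at least $e^{-z}$. So, with $z=\sum_{j\ne i}\beta_j$,

$$\Gamma_0'(z+\beta_i)+2\kappa\beta_i\ge\Gamma_0'(z)\ge e^{-z}\ge\prod_{j\ne i}(1-\beta_j).$$

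Hence all partial derivatives of the left side are nonnegative. ∎

The next lemma relates the click probability of a sequence to its scores.

**Lemma 2.** *For any user $g$, target $\tau=(y,w)$, and sequence $A$,*

$$f(A,g)\ge1-U(p_K,y)+\sum_{k=1}^KG_k(a_k)-H(\tau).$$

*Proof.* Let $\Psi_k=q_kU(p_{K-k},y-g(S_k))$. Then $\Psi_0=U(p_K,y)$ and $\Psi_K=q_K$. At position $k$, with $p'=p_{K-k+1}$,

$$\Psi_k-\Psi_{k-1}=q_{k-1}\big[U(p,r)-U(p',r)\big]-G_k(a_k).$$

It suffices to bound the bracket by $H_k(\tau)/K$. Both are zero if $r\le0$. If $r>0$, use the maximizer $\delta$ of $U(p,r)$ as a candidate in $U(p',r)$. By (5),

$$U(p,r)-U(p',r)\le(p'-p)e^{-\delta}(r-\delta)\le\tfrac1Ke^{-\delta}r(1-p-p\sigma).$$

On the other hand, $w\ge y(y-\sigma)$, and so

$$H_k(\tau)\ge e^{-\delta}\big[\lambda r+pr(r-\delta-\sigma)\big]=e^{-\delta}r(1-p-p\sigma).\qquad∎$$

The third lemma shows that the items of any list $O$ have a large total score, whatever the target is. We allow the scores to be computed for an inaccurate user, which we need in Appendix C.

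**Lemma 3.** *Let $\phi_k$ and $H_k$ be defined by a user $\hat g$, any target, and any sequence. Let $S=S_{k-1}$, and let $\tau^*$ be the profile of $O$ under a user $g$. Then $0\le\phi_k\le1$ on $[0,1]$, and*

$$\sum_{i=1}^K\phi_k\big(\hat g(o_i\mid S)\big)\ge H_k(\tau^*)-2\xi,$$

*where $\xi=|\hat g(S)-g(S)|+\sum_i|\hat g(o_i\mid S)-g(o_i\mid S)|$.*

*Proof.* Clearly $\phi_k\le U(p,r)\le1$. If $r\le0$, then $\phi_k(b)=b$ and $H_k=0$, and we are done. So let $r>0$.

First, we show that for $b\in[0,1]$,

$$\phi_k(b)\ge e^{-\delta}\big[\lambda b+p\,\psi(b)\big],\qquad\psi(b)=\tfrac12b^2+\tfrac12(b-\delta)_+^2.\tag{6}$$

Note that $U(p,x)\le1-px$ for all $x\le(1-p)/p$, including negative $x$. If $\delta=0$, this gives

$$\phi_k(b)\ge1-pr-(1-b)(1-pr+pb)=\lambda b+pb^2 .$$

If $\delta>0$, then $\lambda=0$, and (2) gives $\phi_k(b)\ge pe^{-\delta}\chi(b)$, where

$$\chi(b)=\begin{cases}1-(1-b)e^b,&b\le\delta,\\1-e^\delta(1-b)(1+b-\delta),&b>\delta.\end{cases}$$

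The function $\chi$ is continuous and $\chi(0)=0$. Its derivative is $be^b\ge b$ on the first piece and $e^\delta(2b-\delta)\ge2b-\delta$ on the second. So $\chi'\ge\psi'$, which proves (6).

Second, we bound the attraction that $S$ takes away from $O$. By submodularity and monotonicity,

$$\sum_i\big(\beta_i-g(o_i\mid S)\big)_+\le\sum_i\big[g(o_i\mid O_{i-1})-g(o_i\mid S\cup O_{i-1})\big]=g(O_K)-g(S\cup O_K)+g(S)\le g(S).$$

With $b_i=\hat g(o_i\mid S)$ and $s=\hat g(S)$, we get $\sum_i(\beta_i-b_i)_+\le s+\xi$. Since $\beta_i\le\min\{1,\sqrt{w^*}\}$,

$$\sum_ib_i\ge y^*-s-\xi,\qquad\sum_i\beta_ib_i\ge w^*-s\sqrt{w^*}-\xi.\tag{7}$$

Finally, we linearize $\psi$. For $x\ge0$, we have $\frac12b^2\ge xb-\frac12x^2$ and $\frac12(b-\delta)_+^2\ge x(b-\delta)-\frac12x^2$. So $\psi(b)\ge2xb-x^2-\delta x$. Apply this with $b=b_i$ and $x=\omega\beta_i$, where $\omega=r/y=1-s/y\in(0,1]$. By (7) and $2\sqrt{w^*}\le y+w^*/y$,

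$$\sum_i\psi(b_i)\ge\omega\Big[2w^*-s\Big(y+\frac{w^*}y\Big)-\omega w^*-\delta y^*\Big]-2\xi=\omega\,(w^*-sy-\delta y^*)-2\xi .$$

Sum (6) over $b=b_1,\dots,b_K$, and substitute this bound and the first bound in (7). The error is at most $(\lambda+2p)\xi\le2\xi$. ∎

The last lemma is where the value of $\rho$ enters.

**Lemma 4.** *For any target $\tau=(y,w)$, we have $1-U(p_K,y)\ge\rho\,\Gamma(\tau)$.*

*Proof.* Fix $\sigma\in[0,2]$ at its value for $\tau$. For $z\ge0$, let

$$\Lambda(z)=1-U(P(\sigma),z),\qquad D(z)=\Gamma_0(z)+\kappa z(z-\sigma).$$

The function $\Lambda$ is concave and increasing, $D$ is convex, and both vanish at zero. If $w\le y^2$, then $D(y)=\Gamma_0(y)+\kappa w$. Otherwise, $\sigma=0$ and $D(y)\ge\min\{1,y\}$. In both cases, $\Gamma(\tau)\le\min\{1,D(y)\}$. By (5), it is enough to prove $\Lambda\ge\rho\min\{1,D\}$.

It suffices to find one point $z_1$ with $\Lambda(z_1)\ge\rho$ and $D(z_1)\le1$. Then $\Lambda\ge\rho D$ on $[0,z_1]$ by concavity of $\Lambda-\rho D$, and $\Lambda\ge\rho$ beyond $z_1$. We take

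$$z_1=\begin{cases}1+0.31\sigma,&0\le\sigma\le\frac12,\\0.925+0.46\sigma,&\frac12\le\sigma\le2.\end{cases}$$

*Proof that $\Lambda(z_1)\ge\rho$.* Let $Y(\sigma)$ be the solution of $\Lambda(z)=\rho$, and let $x=1/P(\sigma)$. By (2),

$$Y=x-1-\ln\big((1-\rho)x\big)\ \text{ if }x\le\tfrac1{1-\rho},\qquad Y=\rho x\ \text{ otherwise}.$$

This is a convex increasing function of $x\ge1$. Also, $x=t+t\coth t$ with $t=(1+\sigma)/2$, which is convex in $\sigma$. So $Y$ is convex in $\sigma$, and we need to check $Y\le z_1$ only at the three knots:

$$Y(0)=1,\qquad Y(\tfrac12)=1.149\ldots<1.155,\qquad Y(2)=1.843\ldots<1.845.$$

*Proof that $D(z_1)\le1$.* Since $z_1\ge1$ and $1/(e\kappa)<1.164$, it is enough that

$$z_1(z_1-\sigma)+1.164\,(z_1-1)\le1 .$$

On the first piece, the left side is $1-0.01916\sigma-0.2139\sigma^2\le1$. On the second, it is $0.768325+0.46144\sigma-0.2484\sigma^2$, whose maximum is below $0.99$. ∎

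Together, Lemmas 2 and 4 give

$$f(A,g)\ge J(\tau)+\sum_kG_k(a_k).\tag{8}$$

**Proof of Theorem 1.** Let $O=A^*$, and let $\tau_u^*\in[0,\ell_u]^2$ be its profile under $g_u$. Scores are nonnegative, and used items have score zero. So the chosen item $a_k$ maximizes the weighted score over all of $E$, and its score is at least the average score of $o_1,\dots,o_K$. By Lemma 3 with $\xi=0$, in every iteration,

$$\sum_u\pi_u\sum_kG_{u,k}(a_k)\ge\sum_u\pi_uH_u(\tau_u^*),$$

where $H_u$ is the function $H$ of user $u$. By (4), (8), and Lemma 1, iteration $i$ satisfies

$$F(A^i)\ge\rho F(A^*)-\sum_u\pi_u\big[J_u^i(\tau_u^*)-J_u^i(\tau_u^i)\big].$$

The targets $\tau_u^i$ follow projected supergradient ascent on the concave functions $J_u^i$. The domain has diameter $\sqrt2\ell_u$, the supergradients have norm at most $3$, and the step is $\zeta=\ell_u/(2\sqrt T)$. The standard bound [24] holds for every sequence of such functions, and gives

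$$\sum_{i=1}^T\big[J_u^i(\tau_u^*)-J_u^i(\tau_u^i)\big]\le\frac{2\ell_u^2}{2\zeta}+\frac{9\zeta T}2\le5\ell_u\sqrt T.\tag{9}$$

If $\ell_u=0$, the left side is zero. Therefore, the average of $F(A^i)$ is at least $\rho F(A^*)-5\sum_u\pi_u\ell_u/\sqrt T$. Finally, $\ell_u\le2$, and

$$\sum_u\pi_u\ell_u\le\sum_{a\in E}\sum_u\pi_ug_u(\{a\})\le L\,F(A^*),$$

because any item can be placed first. ∎

**The algorithm in Theorem 3.** For $v\le1/2$, the users $vg_u$ are bounded by $1/2$. So all targets and profiles lie in $[0,1/2]^2$. Run Algorithm 1 on these users with $1-1/e$ in place of $\rho$, and with

$$\Gamma(y,w)=\min\{y,\ y-0.42(y^2-w)\}=y(1-0.42\sigma).$$

This function is concave and has supergradients in $[0,1]^2$. Only Lemmas 1 and 4 need new proofs.

For Lemma 1, consider a profile $(y,w)$ with $y>0$, and let $Q(t)=-\frac{d}{dt}\prod_i(1-t\beta_i)$. By Rolle's theorem, all roots of $Q$ are real and at least $1$. So $Q(t)=y\prod_j(1-\mu_jt)$ with $\mu_j\in(0,1]$ and $\sum_j\mu_j=-Q'(0)/y=(y^2-w)/y=\sigma$. Hence

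$$f=\int_0^1Q(t)\,dt\le y\int_0^1e^{-\sigma t}\,dt\le y(1-0.42\sigma).$$

The last step uses convexity in $\sigma\in[0,1/2]$ and $2(1-e^{-1/2})<0.79$.

For Lemma 4, note that $P(\sigma)\le1-1/e$ and $y\le1/2<1/(e-1)$. So $1-U(P(\sigma),y)=P(\sigma)y$ by (2). The function $P(\sigma)=\int_0^1e^{-(1+\sigma)t}dt$ is convex, and its tangent at zero gives

$$P(\sigma)\ge(1-1/e)-(1-2/e)\sigma\ge(1-1/e)(1-0.42\sigma).\qquad∎$$

## Appendix B: Proof for Hardness

We treat all $v\in(0,1]$ together. Let $\rho_v=(1-U(1-1/e,v))/v$. By (2), $\rho_v=1-1/e$ for $v\le1/(e-1)$, $\rho_v<1-1/e$ for larger $v$, and $\rho_1=\rho$.

An instance of *$h$-ary label cover* is a regular $h$-uniform hypergraph with vertex set $V$, a label set $\Sigma$, and a map $\mathrm{col}_{Z,i}:\Sigma\to[R]$ for each edge $Z$ and vertex $i\in Z$. A labeling of $V$ thus gives a color to each vertex of each edge. It *strongly satisfies* an edge if all $h$ colors agree, and *weakly satisfies* it if some two agree.

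**Lemma 5** ([16, Proposition 3.2]). *For any fixed $h\ge2$ and $\eta>0$, and any sufficiently large constant $R$, it is NP-hard to distinguish two cases. YES: some labeling strongly satisfies all edges. NO: no labeling weakly satisfies more than a fraction $\eta$ of the edges.*

**Construction.** Fix a large integer $N$, and take $h=N^2$ and $\eta=N^{-7}$. Fix a rational $\delta\in[0,v]$ that attains the maximum in $U(1-1/e,v)$ to within $1/N$.

The items are the pairs $(i,l)\in V\times\Sigma$, and $K=|V|$. There is one user for each edge $Z$ and each map $\omega:[R]\to Z$, and all users are equally likely. Each user has private topics. One topic has preference $1-\delta/v$. In addition, each map $\chi:[R]\to[N]$ is a topic with preference $\delta/(vN^R)$.

Consider the user $(Z,\omega)$. An item $(i,l)$ with $i\notin Z$ covers none of the user's topics. If $i\in Z$, the item has the color $j=\mathrm{col}_{Z,i}(l)$. If $\omega(j)=i$, the item is a *hit* and covers all of the user's topics. Otherwise, it covers the topics $\chi$ with $\chi(j)=1$.

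This instance has polynomial size and the form (1) with binary weights. We have $vg(S)=v$ if $S$ contains a hit. Otherwise,

$$vg(S)=\delta\big(1-(1-1/N)^{x}\big),$$

where $x$ is the number of distinct colors in $S$. Let $F_v(A)$ be the average of $f(A,vg)$ over all users.

**YES case.** List the items of a satisfying labeling in any order. The $h$ items of an edge have the same color, so each user has exactly one hit. Its attraction is at least $v-\delta/N$. Hence $F_v(A)\ge v-1/N$.

**NO case.** Fix any list $A$. Let $n_Z$ be the number of its items whose vertex is in $Z$. By regularity, the average of $n_Z$ is $h$. So at most a fraction $1/N$ of the edges have $n_Z>N^3$.

Say that $Z$ has a *collision* if two listed items at different vertices of $Z$ have the same color. Label each vertex uniformly at random among its listed labels, or arbitrarily if it has none. An edge with a collision and $n_Z\le N^3$ is weakly satisfied with probability at least $N^{-6}$. So such edges form a fraction of at most $\eta N^6=1/N$. In total, at most a fraction $2/N$ of the edges have a collision.

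Now fix an edge $Z$ without a collision. Its listed items of equal color have the same vertex, so they cover the same topics of any user $(Z,\omega)$. Only the first of them matters. This leaves at most $n_Z$ items, with distinct colors. For a uniformly random $\omega$, each is a hit with probability $1/h$, independently.

Before the first hit, the attractions $b_j$ are at most $1/N$ and sum to at most $\delta$. Since $1-b\ge e^{-b}(1-b^2)$, the user passes these items with probability at least $e^{-\delta}(1-1/N)$. If the first hit is the $j$-th item, the user passes it with probability

$$1-v+\delta-\delta(1-1/N)^{j-1}.$$

Each $j$ has probability at most $1/h$, and $\frac1h\sum_{j\ge1}(1-1/N)^{j-1}=1/N$. Therefore, the probability of no click, averaged over $\omega$, is at least

$$e^{-\delta}\Big[1-(v-\delta)\big(1-(1-1/h)^{n_Z}\big)\Big]-\frac2N .$$

This expression is at most $1$, so using it also for edges with collisions costs at most $2/N$ on average. It is convex in $n_Z$, and $(1-1/h)^h\ge1/e-1/N$. By Jensen's inequality and the choice of $\delta$,

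$$F_v(A)\le1-U(1-1/e,v)+\frac6N=v\rho_v+\frac6N .$$

Since $N$ is arbitrary, every ratio above $\rho_v$ is NP-hard. This proves Theorem 2 and the hardness claims in Theorem 3. ∎

**Proof of Theorem 5.** Take the instance above with $v=1$ and $N\ge24/\varepsilon$, where we may assume $\rho+\varepsilon\le1$. Run the agent on independent uniformly random users, and evaluate $F(A_t)$ for every $t$. The list $A_t$ is independent of $u_t$. So in the YES case, the regret bound gives

$$\mathbb E\Big[\frac1n\sum_tF(A_t)\Big]\ge(\rho+\varepsilon)(1-1/N)-\mathrm{poly}(L,d,m)\,n^{-\nu}\ge\rho+\frac\varepsilon2$$

for a polynomially large $n$. Then some $F(A_t)$ exceeds $\rho+\varepsilon/4$ with probability at least $\varepsilon/4$. In the NO case, this never happens. Repeating the test shows that NP = RP. ∎

## Appendix C: Proof for Regret Bounds

**Proof of Theorem 4.** If $n<K\ln L$, the bound follows from $R^\rho(n)\le n$. So assume $n\ge K\ln L$, which gives $\eta\le1/3$. Let $O$ be the best list in hindsight, and let $\mathbb E_t$ be the expectation given the history before step $t$.

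*Confidence.* The examined positions of one class give linear observations with $\frac12$-sub-Gaussian noise, and $\|\theta_u^*\|_2\le1$. By [1, Theorem 2], with probability at least $1-1/(mn)$, at all times

$$\|M_u^{-1}B_u-\theta_u^*\|_{M_u}\le1+\tfrac12\sqrt{\ln\det M_u+2\ln(mn)} .$$

The right side is at most $\alpha$, since $\det M_u\le(1+nK)^d$. The projection does not increase this distance. Call step $t$ *good* if $|\hat g(a\mid S)-g^t(a\mid S)|\le\epsilon(a\mid S)$ for all $a$ and $S$. This event is determined by the history and has probability at least $1-1/n$.

*One simulated sequence.* Fix a good step, a target $\tau$, and a sequence $A$. Write $g=g^t$ and $\epsilon_k=\epsilon(a_k\mid S_{k-1})$. Let $q_k$ be the passing probabilities under $g$, and let $\tau^*$ be the profile of $O$ under $g$. Define

$$\hat X=\sum_k\iota_k\hat q_{k-1}\epsilon_k,\qquad X=\sum_k\iota_kq_{k-1}\epsilon_k .$$

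Note that $\sum_k\iota_k\epsilon_k\le2$. Telescoping the products in either order shows that

$$|\hat q_k-q_k|\le\min\Big\{\sum_{j\le k}q_{j-1}\epsilon_j,\ \sum_{j\le k}\hat q_{j-1}\epsilon_j\Big\}.\tag{10}$$

Let $k^*$ be the last position with $\iota_k=1$. We need four facts.

1. For $k\le k^*$, (10) gives $\hat q_{k-1}\le q_{k-1}+X$. Hence $\hat X\le3X$.
2. For $k\le k^*$, we have $\hat q_{k-1}|\hat g(S_{k-1})-g(S_{k-1})|\le\hat q_{k-1}\sum_{j<k}\epsilon_j\le\hat X$.
3. For $k>k^*$, we have $\hat q_{k-1}\le\hat q_{k^*}\le\hat X$, because then $\sum_{j\le k^*}\epsilon_j>1$.
4. We have $f(A,\hat g)-f(A,g)=q_K-\hat q_K\le2\hat X$. If $k^*=K$, this follows from (10). Otherwise, $q_K\le q_{k^*}\le\hat q_{k^*}+\hat X\le2\hat X$.

For every position $k$,

$$\sum_i\tilde G_k(o_i)\ge\hat q_{k-1}H_k(\tau^*)-2\hat X .$$

For $k\le k^*$, this follows from Lemma 3, because the bonus in $\tilde G_k$ covers the errors of the items $o_i$, and fact 2 covers the rest of $\xi$. For $k>k^*$, it follows from fact 3 and $H_k\le2$.

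By (8) for the user $\hat g$, we also have $\sum_k\tilde G_k(a_k)\le f(A,\hat g)-J(\tau)+2\hat X$. Combining these bounds with Lemma 1 and facts 1 and 4,

$$\sum_k\Big[\frac1K\sum_i\tilde G_k(o_i)-\tilde G_k(a_k)\Big]\ge\rho f(O,g)-f(A,g)-\big[J(\tau^*)-J(\tau)\big]-18X.\tag{11}$$

In every step, good or not, $0\le\tilde G_k\le3$ and $\sum_k\tilde G_k(a_k)\le1+2+4=7$.

*One step.* Let $x_{t,k}$ be the distribution used at position $k$ in step $t$, and let

$$W_t=\sum_k\Big[\frac1K\sum_iR_{t,k}(o_i)-\langle x_{t,k},R_{t,k}\rangle\Big].$$

In each simulation, the function $\tilde G_k$ depends only on $\tau$ and $a_1,\dots,a_{k-1}$. So $\mathbb E_t\tilde G_k(a_k)=\mathbb E_t\langle x_{t,k},\tilde G_k\rangle$. Each simulated sequence also has the same distribution as $A_t$. Average (11) over the $n$ simulations, and apply (9) with $\ell_u=2$ and $T=n$. In a good step,

$$\rho f(O,g^t)-\mathbb E_tf(A_t,g^t)\le\mathbb E_tW_t+\frac{10}{\sqrt n}+18\,\mathbb E_tX_t,$$

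where $X_t$ is the value of $X$ for $A_t$. In any other step, this holds with $8$ added to the right side, since $\mathbb E_tW_t\ge-7$. Therefore,

$$R^\rho(n)\le\mathbb E\sum_tW_t+10\sqrt n+18\,\mathbb E\sum_tX_t+8.\tag{12}$$

*Exponential weights.* We have $0\le\eta R_{t,k}\le1$, and $e^x\le1+x+x^2$ on $[0,1]$. The usual potential argument [10] gives, for each $a$ and $k$,

$$\sum_t\big[R_{t,k}(a)-\langle x_{t,k},R_{t,k}\rangle\big]\le\frac{\ln L}\eta+3\eta\sum_t\langle x_{t,k},R_{t,k}\rangle .$$

Since $\mathbb E\sum_k\langle x_{t,k},R_{t,k}\rangle\le7$, we get $\mathbb E\sum_tW_t\le K\ln L/\eta+21\eta n\le10\sqrt{Kn\ln L}$.

*Confidence widths.* Let $V_t$ be the sum of $\|z\|^2_{M_{u_t}^{-1}}$ over the gains $z$ examined in step $t$, computed before the update. Position $k$ is examined with probability $q_{k-1}$. So by the Cauchy–Schwarz inequality,

$$\mathbb EX_t=\mathbb E\sum_{k\le\min\{C_t,K\}}\iota_k\epsilon_k\le\mathbb E\min\{2,\alpha\sqrt{KV_t}\}\le2\alpha\sqrt K\;\mathbb E\sqrt{\min\{1,V_t\}} .$$

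The update multiplies $\det M_{u_t}$ by at least $1+V_t$, and $\min\{1,V_t\}\le2\ln(1+V_t)$. Hence $\sum_t\min\{1,V_t\}\le2md\ln(1+nK)$, and

$$\mathbb E\sum_tX_t\le2\alpha\sqrt{2mdKn\ln(1+nK)} .$$

Substituting both bounds into (12) proves the theorem. With revealed users, every step is good and $X_t=0$. ∎

**Proof of Proposition 2.** Position $k$ runs Exp3 with reward $\mathbb 1\{C_t=k\}$. Its expected regret against any fixed item is at most $\mathcal R=3\sqrt{nL\ln L}$ [3]. This settles $K=1$, so let $K\ge2$.

The function $\varphi(x)=(1-x)(1+\ln(1-x))$ is convex. The function $z(s)=1-\exp(e^{-s}-1)$ is concave and satisfies $z'=\varphi(z)$, $z(0)=0$, and $z(1)=\rho_0$. Fix $k$, and let $\mu-\nu x$ be the tangent to $\varphi$ at $z_0=z(\frac{k-1}K)$. Then $\nu=2+\ln(1-z_0)\in[1,2]$. For $x,y\in[0,1]$, with $0\ln0=0$,

$$(1-x)\big(y+\ln(1-x)\big)\ge\mu y-\nu x.\tag{13}$$

If $1-x\ge\mu$, this follows from $(1-x)\ln(1-x)\ge-x$. Otherwise, the left side equals $\varphi(x)-(1-y)(1-x)$, which is at least $\mu-\nu x-(1-y)\mu$.

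Let $O$ be the best list in hindsight. In any step, take $x=1-q_{k-1}$ and $y=f(O,g^t)$. Then $g^t(S_{k-1})\le-\ln(1-x)$ and $g^t(O_K)\ge y$. By submodularity and (13),

$$\sum_iq_{k-1}\,g^t(o_i\mid S_{k-1})\ge\mu y-\nu x .$$

Let $\Phi_k$ be the expected total number of clicks at positions $1,\dots,k$, and let $\Phi^*=\sum_tf(O,g^t)$. Comparing position $k$ with a uniformly random item of $O$ gives

$$\Phi_k\ge\Big(1-\frac\nu K\Big)\Phi_{k-1}+\frac\mu K\Phi^*-\mathcal R .$$

Since $0\le1-\nu/K\le1$ and $z_0+\varphi(z_0)/K\ge z(k/K)$, induction yields $\Phi_k\ge z(k/K)\Phi^*-k\mathcal R$. The case $k=K$ is the claim. ∎
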